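# Optimal Fixed-Variance Gaussian VAEs Misgenerate High-Dimensional Textured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a perfectly trained variational autoencoder (VAE) of unlimited capacity learn the data distribution? We show that it does not, when the encoder is Gaussian, the decoder variance $\sigma^2$ is fixed, and the data dimension $d$ is large. Our data are bounded signals plus Gaussian noise of variance at least $\sigma^2$. We assume that the signal is *textured*, meaning that its uncertainty given the datapoint is spread over order $d$ directions. Such data can be generated exactly by a VAE decoder. Nevertheless, in every VAE within a constant of the optimal objective, a constant fraction of the samples fall in a set of true probability at most $\exp(-d^{1/3})$. This holds for every latent dimension and every prior, with diagonal or full encoder covariance. Reducing that fraction to $\varepsilon$ costs $\log(\sqrt d/\varepsilon)$ nats of approximation error, up to an additive $\frac12\log\log(e/\varepsilon)+O(1)$, for $\varepsilon\ge\exp(-d^c)$. Generating the data exactly costs $\Theta(d)$ nats.

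*Keywords:* variational autoencoders, approximation error, sample quality, variational inference

## 1 Introduction

Most people who train a VAE [1, 2] want its decoder. The encoder is there to make training tractable, and it is discarded before any samples are drawn. Yet it influences what the decoder learns. The objective rewards a decoder for generating the data, and also for having posteriors that a Gaussian encoder can match. Can one decoder do both?

Doersch's tutorial [3] gives a reason for optimism. A great many decoders generate any given distribution, and we need only one of them to have Gaussian posteriors. He argues that such a decoder exists in one dimension as the decoder's standard deviation $\sigma$ tends to zero. He leaves open what happens in more dimensions and at practical values of $\sigma$. Dai and Wipf [4] extended the $\sigma\to0$ result to many dimensions, and concluded that the Gaussian assumptions need not harm samples.

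At fixed $\sigma$, there are warning signs. Variational learning is known to be biased in small parametric models [5]. Shekhovtsov et al. [6] showed that a Gaussian VAE with *exactly* zero variational gap is linear. That does not tell us how wrong the samples of the best nonlinear VAE are, since its posteriors might be very nearly Gaussian. Yacoby et al. [7] showed that the optimum misestimates the data *provided* no accurate decoder has simple posteriors, and examined this proviso experimentally for flexible decoders. Other explanations of bad samples rely on data of low intrinsic dimension [8], or on a bound on the decoder's Lipschitz constant [9].

Here we prove that, for a broad class of high-dimensional data, no accurate decoder has simple posteriors. We also determine the exchange rate between the two goals. It is steep enough that the best VAE gets a constant fraction of its samples wrong. The main text states the results and explains the intuition, and the appendices contain the proofs.

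### 1.1 Preliminaries: Models, Data and Spurious Samples

A *VAE* consists of a latent dimension $k$, a prior $\pi$ on $\mathbb R^k$, and

$$P(X|z)=\mathcal N(f(z),\sigma^2I),\qquad Q(z|X)=\mathcal N(\mu(X),\Sigma(X)).$$

The prior may be any probability measure, and $f,\mu,\Sigma$ may be any measurable functions. We call the VAE *standard* if $\pi=\mathcal N(0,I)$ and $\Sigma$ is diagonal.

Write $P$ for the distribution of the VAE's samples, $P_{gt}$ for the data distribution, and $\mathcal D$ for KL divergence. The expected training objective, the evidence lower bound (ELBO), equals $E\log P_{gt}(X)-\mathcal E$, where

$$\mathcal E=\mathcal D[P_{gt}\|P]+E_{X\sim P_{gt}}\,\mathcal D[Q(z|X)\|P(z|X)]. \tag{1}$$

We call $\mathcal E$ the *approximation error*. Training minimizes it.

Our datapoints have the form

$$X=Y+sW,\qquad Y\in[-B,B]^d,\qquad W\sim\mathcal N(0,I)\text{ independent of }Y,\qquad s\ge\sigma .$$

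Think of $Y$ as an image and $sW$ as sensor noise. Since $s\ge\sigma$, some decoder has $P=P_{gt}$. If the encoder were unrestricted, that decoder would be optimal, with $\mathcal E=0$.

We say the data are *$\lambda$-textured* if, with probability at least $1-1/(\lambda\sqrt d)$, the datapoint $x$ satisfies

$$\operatorname{tr}\operatorname{Cov}(Y|X=x)\ge\lambda d,\qquad \operatorname{Cov}(Y|X=x')\preceq I/\lambda\ \text{ whenever }|x'-x|\le\lambda\sqrt d. \tag{2}$$

That is, the noise hides a little detail in many directions, and not too much in any one. Section 3 gives examples.

Finally, call $x$ *spurious* if the densities satisfy $P(x)\ge\exp(d^{1/3})P_{gt}(x)$. Real datapoints are spurious with probability at most $\exp(-d^{1/3})$. The *spurious rate* is the probability that a sample from $P$ is spurious. It is at most twice the total variation distance $\mathrm{TV}(P,P_{gt})$.

## 2 The Price of Correct Samples

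Fix $B$, $\lambda$ and $s\ge\sigma>0$. Throughout, $c$ and $C$ are positive constants depending only on these four numbers. In particular, they do not depend on $d$, on $k$, or on the prior.

**Theorem 1.** *Let the data be $\lambda$-textured and $d\ge C$. Every VAE with spurious rate at most $\varepsilon$ satisfies*

*(a) $\ \mathcal E\ge\log(\sqrt d/\varepsilon)-\frac12\log\log(e/\varepsilon)-C$, if $\exp(-d^c)\le\varepsilon\le1$;*

*(b) $\ \mathcal E\ge c\min\{d,\log(1/\varepsilon)\}-C$, if $0\le\varepsilon\le1$.*

A single latent variable nearly attains these bounds.

**Theorem 2.** *Let the data be as in Section 1.1, textured or not, and let $d\ge C$. For $e^{-d}\le\varepsilon\le1$ there is a standard VAE with $k=1$ such that $\mathrm{TV}(P,P_{gt})\le\varepsilon/2$ and*

$$\mathcal E\le\log(\sqrt d/\varepsilon)+C.$$

*There is also one with $P=P_{gt}$ and $\mathcal E\le Cd$.*

Putting the two together answers our opening question.

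**Corollary 3.** *Fix $\Delta\ge0$. There is $c_\Delta>0$ such that, for all sufficiently large $d$ and all $\lambda$-textured data:*

1. *The infimum of $\mathcal E$ is $\frac12\log d+O(1)$. Among VAEs with $P=P_{gt}$ it is $\Theta(d)$.*
2. *Every VAE whose ELBO is within $\Delta$ of the supremum has spurious rate at least $c_\Delta$, and hence $\mathrm{TV}(P,P_{gt})\ge c_\Delta/2$.*

*This holds whether we optimize over all VAEs or only over standard VAEs of any given latent dimension.*

*Proof.* Extra latent dimensions can be ignored at no cost, so Theorem 2 applies in each class. Part 1 consists of the cases $\varepsilon=1$ and $\varepsilon=0$. A VAE as in part 2 has $\mathcal E\le\frac12\log d+C+\Delta$. Let $\varepsilon$ be the larger of its spurious rate and $\exp(-d^c)$. Theorem 1(a) gives $\varepsilon\sqrt{\log(e/\varepsilon)}\ge e^{-\Delta-2C}$, so $\varepsilon\ge c_\Delta$. For large $d$, this $\varepsilon$ must be the spurious rate. ∎

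The next two subsections explain Theorem 1 informally, taking $\sigma=1$.

### 2.1 Why a Gaussian encoder must quantize

Encode the same datapoint three times, obtaining $z_1,z_2,z_3$. Because the encoder is Gaussian,

$$z'=\tfrac13(-z_1+2z_2+2z_3)$$

is another perfectly valid encoding. The formula does not mention $X$, so $z'$ tells us nothing about $X$ beyond what the first three did. When $\mathcal E$ is small, this severely constrains $f(z')$.

There are roughly two ways to meet the constraint. The decoder can be nearly quadratic on the region where the encoder samples. But quadratic functions of Gaussians have tails too heavy to describe bounded pixels. Alternatively, all the decoded samples can share a common displacement, of length about $\sqrt d$, from the correctly denoised datapoint. A vector quantizer behaves this way: it commits to one plausible explanation of $X$ and never considers the others. Appendix A proves that this displacement must occur.

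### 2.2 Why quantizing produces spurious samples

Now move $X$ toward its decoded explanation, keeping the same encoder distribution. The ELBO at the new point rises, relative to $\log P_{gt}$, at a rate of about $\sqrt d$. Since the ELBO is a lower bound on $\log P$, a short move takes us into the spurious set.

So the datapoints served by a code $z$ occupy a layer of thickness about $1/\sqrt d$, with spurious points just behind it. The Gaussian $P(X|z)$ cannot favor so thin a layer. If it gives mass $\varepsilon$ to the spurious points, it gives only about $\varepsilon/\sqrt d$ to the layer. The negative logarithm of this mass is the cost in Theorem 1.

### 2.3 Interpreting the result

Doersch attributes the in-between digits in his experiments to the smoothness of the decoder [3]. Our spurious samples have a different source. They survive discontinuous decoders, learned priors and full covariances, and they disappear if the encoder is unrestricted.

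The quantity $\frac12\log d$ is familiar as the redundancy of channel simulation [10, 11], and Theorem 2 is built from that theory. The converse bounds there concern discrete messages. They do not apply to a VAE, which has continuous latent variables and represents Gaussian data with no error at all. The main work in Theorem 1 is to show that continuous latent variables cannot help on textured data.

The results have limits. They concern a constant $\sigma$ that stays fixed as $d$ grows, so they do not conflict with the $\sigma\to0$ results [3, 4]. The constants are not explicit, and we make no numerical claim about any particular dataset. Spuriousness is defined by a likelihood ratio, so a spurious image need not look wrong to a person. We have also not closed the $\frac12\log\log(e/\varepsilon)$ gap between the two theorems.

## 3 Examples

Each family below is $\lambda$-textured for large $d$, with $\lambda$ independent of $d$.

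**Independent pixels.** Suppose the $Y_i$ are independent, with variances bounded below. Then $\operatorname{Cov}(Y|x)\preceq B^2I$ everywhere. If $|x|\le C\sqrt d$, at least half of the $|x_i|$ are at most $2C$. Observing such an $x_i$ changes the law of $Y_i$ by a bounded density factor, so its variance stays bounded below.

**Smoothly coupled pixels.** Suppose $Y$ is log-concave on the cube, and the conditional variance of each pixel given the others is bounded below. The Brascamp–Lieb inequality gives $\operatorname{Cov}(Y|x)\preceq s^2I$. The trace bound follows as before, after conditioning on the other pixels.

**Digit classes.** Choose one of ten classes uniformly, and then draw independent pixels as above. Suppose the class means are $c\sqrt d$ apart. A linear test separates any two classes with exponentially small error. Hence, with probability $1-e^{-cd}$, the true class has log posterior odds at least $cd$. These odds are $C\sqrt d$-Lipschitz in $x$, so the other classes are negligible throughout the ball in (2).

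Neither boundedness nor texture can simply be dropped. If $Y$ is Gaussian, a linear VAE is exact. If $Y$ takes just the two values $\pm(B,\dots,B)$, a two-point prior with point-mass encoders gives $P=P_{gt}$ and $\mathcal E\to0$.

## Appendix A. Proof that a good Gaussian encoder must quantize

### A.1 Setting up

Rescale so that $\sigma=1$, and assume $\mathcal E<\infty$. Let $p$ be the density of $P_{gt}$, and put

$$\psi(x)=\log\frac{p(x)}{\mathcal N(x|0,I)},\qquad M=\nabla\psi,\qquad v=1-s^{-2}.$$

Differentiating gives

$$M(x)=vx+s^{-2}E[Y|x],\qquad \nabla M(x)=vI+s^{-4}\operatorname{Cov}(Y|x).$$

Let $\Omega$ be the set of $x$ that satisfy (2) and $|x|\le(B+2s)\sqrt d$. Its complement has probability at most $C/\sqrt d$. For $x\in\Omega$ and $|w|\le\lambda\sqrt d$,

$$|\psi(x+w)-\psi(x)-w\cdot M(x)|\le C|w|^2,\qquad |M(x+w)-M(x)|\le C|w|. \tag{3}$$

Define the likelihood ratios

$$h_z(x)=\frac{P(x|z)}{p(x)}=e^{x\cdot f(z)-|f(z)|^2/2-\psi(x)},\qquad H(x)=\frac{P(x)}{p(x)}=\int h_z(x)\,\pi(dz).$$

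Let $\mathbf P$ be the model's joint law of $(x,z)$, and let $\mathbf Q$ be the joint law of a datapoint and its encoding. With $\ell=\log(d\mathbf Q/d\mathbf P)$, we have

$$\mathcal E=E_{\mathbf Q}\,\ell,\qquad Q(dz|x)=e^{\ell(x,z)}h_z(x)\,\pi(dz).$$

Probabilities are under $\mathbf Q$ unless we say otherwise. We abbreviate

$$f=f(z),\qquad \xi=x-f,\qquad u=f-M(x),\qquad \bar u(x)=E[u|x].$$

The vector $\bar u$ is the common displacement of Section 2.1.

For a Gaussian $q$ on $\mathbb R^k$, let $G_q(x)=E_q\log h_z(x)-\mathcal D[q\|\pi]$. This is the ELBO at $x$ minus $\log p(x)$. Put $G(x)=G_{Q(\cdot|x)}(x)=-E[\ell|x]$ and $\hat G=\sup_qG_q$. Jensen's inequality gives $\hat G\le\log H$.

We may assume that $\hat G\le G+1$. Indeed, each finite $G_q+\psi$ is affine, so the supremum may be taken over a countable list. Give each $x$ the first $q$ on the list that comes within $1$ of it. This leaves $P$ unchanged and increases $\mathcal E$ by at most $1$.

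Reusing the encoder of $x\in\Omega$ at $x+w$, we get from (3) that

$$\log H(x+w)\ \ge\ \hat G(x+w)\ \ge\ G(x)+w\cdot\bar u(x)-C|w|^2\qquad(|w|\le\lambda\sqrt d). \tag{4}$$

Set $K=\mathcal E+1$ and $\delta=(K/d)^{1/4}$. **For the rest of this appendix, $\delta\le\delta_0$, a sufficiently small constant.** This forces $d$ to be large.

Since $Ee^{-\ell}\le1$, we have $E\ell_+\le K$. Talagrand's transport inequality [12] states that $W_2^2(\rho,\mathcal N(0,I))\le2\mathcal D[\rho\|\mathcal N(0,I)]$, where $W_2$ is the quadratic Wasserstein distance. Applied conditionally on $z$, it provides a standard Gaussian $\xi^*$, independent of $z$, with

$$E|\xi-\xi^*|^2\le2K. \tag{5}$$

In particular, $E|u|^2\le Cd$.

### A.2 Quadratic decoders have the wrong tails

Put $c_0=\lambda/(2s^4)$. Let $\mathcal U$ be the set of laws of $A+\sqrt v\,N$, where $|A|\le2B$ and $N$ is standard normal, with any dependence between them. This set is convex and $W_2$-compact. A *quadratic law* is the law of a mean-zero polynomial of degree at most two in finitely many independent standard normals.

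**Lemma 4.** *There is a constant $\alpha>0$ such that every mixture of quadratic laws with second moment at least $v+c_0/2$ is at $W_2$-distance at least $2\alpha$ from $\mathcal U$.*

*Proof.* Otherwise a sequence of such mixtures converges to some $\rho\in\mathcal U$, whose second moment is at least $v+c_0/2$.

Diagonalizing the polynomial shows that a quadratic law is infinitely divisible, and that its fourth moment is at most a constant times its squared variance. So quadratic laws of bounded variance have $W_2$-compact closure, consisting of mean-zero infinitely divisible laws. By Markov's inequality the mixing measures are tight. Hence $\rho$ is a mixture of mean-zero infinitely divisible laws.

If $T$ has such a law, the Lévy–Khintchine formula gives $Ee^{tT}\,Ee^{-tT}\ge e^{t^2\operatorname{Var}T}$. Thus $E\cosh(tT)\ge e^{t^2\operatorname{Var}T/2}$. By Jensen's inequality and $\rho\in\mathcal U$,

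$$e^{t^2(v+c_0/2)/2}\le\int\cosh(ty)\,\rho(dy)\le e^{2Bt+vt^2/2},$$

which is false for large $t$. ∎

### A.3 Typical pairs

Write $\operatorname{emp}(w)$ for the empirical distribution of the coordinates of $w$. For suitable constants $C_0,C_1$, call $(x,z)$ *typical* if:

* (T1) $x\in\Omega$ and $|f|\le C_0\sqrt d$;
* (T2) $\ell\le\delta^2d$ and $\log H(x)\le\delta^2d$;
* (T3) $|f\cdot\xi|\le\delta\sqrt d\,|f|$ and $|M(x)\cdot u|\le\delta d$;
* (T4) $|u|^2\ge(v+c_0)d$, and $\operatorname{emp}(u)$ is within $W_2$-distance $\alpha$ of $\mathcal U$;
* (T5) $\log H(x-\delta f)\le C_1\delta^2d$.

**Lemma 5.** *A pair is typical with probability at least $1-C\delta$.*

*Proof.* Note that $1/(\delta^2d)\le K/(\delta^2d)=\delta^2$. By (5), $|\xi-\xi^*|\le\delta\sqrt d/2$ except with probability $8\delta^2$. This gives (T1) and the first half of (T3). Markov's inequality gives (T2), since $E\ell_+\le K$ and $EH\le1$.

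*Inner products.* Let $w:\mathbb R^d\to\mathbb R^d$ be $C$-Lipschitz with $|w|\le C\sqrt d$, and put $D=w(x)\cdot\xi-\operatorname{div}w(x)$. For $|t|\le c$, the change of variables $x\mapsto x-tw(x)$ gives

$$1=E_{\mathbf P}\Big[e^{tw\cdot\xi-t^2|w|^2/2}\det(I-t\nabla w)\Big]\ge e^{-Ct^2d}\,E_{\mathbf P}\,e^{tD}.$$

Apply the inequality $E_{\mathbf Q}g\le\mathcal E+\log E_{\mathbf P}e^g$ with $g=\delta^2|D|$. It gives $E|D|\le C\delta^2d$.

The same change of variables, applied to the data given $Y$, bounds $D'=w\cdot(x-Y)/s^2-\operatorname{div}w$ by $E|D'|\le C\delta^2d$. Since $E[(x-Y)/s^2\,|\,x]=x-M$ and $u=x-M-\xi$, we have $w\cdot u=E[D'|x]-D$. Therefore, except with probability $C\delta$,

$$|w\cdot u|\le\delta d\qquad\text{and}\qquad|w\cdot\xi-\operatorname{div}w|\le\delta d .$$

The field $M$ is $C$-Lipschitz on the open $\lambda\sqrt d/2$-neighborhood of $\Omega$: use (2) for nearby points and $|M|\le C\sqrt d$ for distant ones. Extend it by Kirszbraun's theorem and project its values onto a ball. We may then take $w=M$ on this neighborhood, and likewise $w=x-M$. This proves (T3), and also

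$$|u|^2=u\cdot(x-M)-f\cdot\xi+M\cdot\xi=\operatorname{div}M+O(\delta d)\ge(v+c_0)d.$$

*Empirical distributions.* Fix $\beta>0$. Let $w$ be a fixed vector with $|w|\le C\sqrt d$, let $0\le t\le s$, and let $\zeta$ be standard Gaussian. For large $d$,

$$W_2\big(\operatorname{emp}(w+t\zeta),\ \operatorname{emp}(w)*\mathcal N(0,t^2)\big)\le\beta$$

except with probability $O_\beta(1/d)$. Indeed, round all but a small fraction of the $w_i$ to a finite grid, and use the law of large numbers at each grid point. This shows that the expected distance tends to zero uniformly in $w$. Its variance is at most $t^2/d$ by the Gaussian Poincaré inequality.

Apply this to $Y+sW$ and to $f+\xi^*$. Both $\operatorname{emp}(Y)*\mathcal N(0,s^2)$ and $\operatorname{emp}(f)*\mathcal N(0,1)$ are then within $\beta+\delta$ of $\operatorname{emp}(x)$. Consequently, the distance from $\operatorname{emp}(f)$ to $\operatorname{emp}(Y)*\mathcal N(0,s^2-1)$ tends to zero uniformly as $\beta+\delta\to0$. To see this, pass to a subsequence along which $\operatorname{emp}(Y)$ converges, divide characteristic functions, and compare second moments.

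Finally,

$$u=(1-v)f-v\xi-s^{-2}E[Y|x],\qquad (1-v)^2(s^2-1)+v^2=v.$$

A third application shows that $\operatorname{emp}((1-v)f-v\xi)$ is close to $\operatorname{emp}(Y/s^2)*\mathcal N(0,v)$. The remaining term of $u$ has coordinates bounded by $B$. Small enough constants $\beta$ and $\delta_0$ give (T4).

*Stepping backward.* For (T5) we use positive definiteness, in the spirit of Talagrand's positivity principle for spin glasses [13]. Let $F$ be the set of pairs that satisfy (T1)–(T4) but not (T5). Let $F^*$ be its image under $(x,z)\mapsto(x-\delta f,z)$. By (T1)–(T3),

$$\mathbf Q(F)\le e^{\delta^2d}\,\mathbf P(F)\le e^{C\delta^2d}\,\mathbf P(F^*).$$

Fix $y$. Let $Z=\{z:(y,z)\in F^*\}$, let $\omega=P(\cdot|y)$ be the model posterior, and put $m=M(y)$. By (T3) and (3), each $\tilde z\in Z$ satisfies $m\cdot(\tilde f-m)=O(\delta d)$, where $\tilde f=f(\tilde z)$. So for $z\in Z$ and $x=y+\delta f$,

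$$e^{(1-C_1)\delta^2d}\ge\frac{H(x)}{H(y)}=\int e^{\delta f\cdot\tilde f-\psi(x)+\psi(y)}\,\omega(d\tilde z)\ge e^{-C\delta^2d}\int_Ze^{\delta(f-m)\cdot(\tilde f-m)}\,\omega(d\tilde z).$$

If $\omega(Z)>0$, average over $z\sim\omega(\cdot|Z)$. Under two independent draws from this law, the mean of $(f-m)\cdot(\tilde f-m)$ is a squared norm. By Jensen's inequality, the averaged integral is at least $\omega(Z)$. Hence $\omega(Z)\le e^{(C-C_1)\delta^2d}$ for every $y$, with $C$ independent of $C_1$. Taking $C_1$ large gives $\mathbf Q(F)\le e^{-\delta^2d}\le\delta^2$. ∎

### A.4 Encoding the same datapoint several times

**Lemma 6.** *Let $r\in\{2,3\}$, and let $a_1,\dots,a_r$ satisfy $\sum a_j=\sum a_j^2=1$. Draw $x\sim P_{gt}$ and then $z_1,\dots,z_r$ independently from $Q(z|x)$. Put $z'=\sum a_jz_j$, and let $u_j,u'$ be the corresponding values of $u$. Except with probability $C\delta$, all the pairs are typical and*

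$$u'\cdot(u_1+\dots+u_r)\ge|u'|^2-C\delta d.$$

*Proof.* The encoder is Gaussian, so $(x,z')$ has law $\mathbf Q$ and Lemma 5 applies to it. Let $F$ be the event that all the pairs are typical and

$$f'\cdot\Big(\sum_ju_j-u'\Big)\le-C_2\delta d,\qquad\text{where }f'=f(z').$$

By (T3), it suffices to show that $F$ has probability at most $\delta$ for large $C_2$.

On $F$, put $y=x-\delta f'$. By (3) and (T3),

$$\log\frac{p(y)}{p(x)}=\delta f'\cdot(x-M(x))+O(\delta^2d)=\delta f'\cdot u'+O(\delta^2d),$$

$$\log\frac{h_{z_j}(y)}{h_{z_j}(x)}=-\delta f'\cdot u_j+O(\delta^2d).$$

Thus the shift multiplies $p\prod_jh_{z_j}$ by at least $e^{(C_2-C)\delta^2d}$. By (T2), the joint density of $(x,z_1,\dots,z_r)$ with respect to $dx\,\pi^{\otimes r}$ is at most $e^{r\delta^2d}p\prod_jh_{z_j}$ on $F$.

For fixed $z_1,\dots,z_r$, the shift is a translation, because $z'$ is a function of them alone. Changing variables and using (T5),

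$$\Pr(F)\le e^{(C-C_2)\delta^2d}\int_{\log H\le C_1\delta^2d}p(y)H(y)^r\,dy\le e^{(C+rC_1-C_2)\delta^2d}.$$

For large $C_2$ this is at most $e^{-\delta^2d}\le\delta^2$. ∎

We will use the rows of the matrix

$$R=\frac13\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix}.$$

It is orthogonal, its rows sum to one, and $R^2=I$. Let $\gamma=\mathcal N(0,I_k)$, let $\zeta=(\zeta_1,\zeta_2,\zeta_3)\sim\gamma^{\otimes3}$, and let $\zeta'=R\zeta$. The next lemma says that $R$ enlarges product sets by a factor that does not depend on $k$.

**Lemma 7.** *Let $0<b\le6^{-7}$, and let $A,A'\subset\mathbb R^k$ be Borel sets with $\gamma(A)^3\le1-b$. Then*

$$\gamma(A')^3\ge(1+b/2)\,\gamma(A)^3-6\Pr\big(\zeta\in A^3,\ \zeta'\notin(A')^3\big).$$

*Proof.* Realize $\zeta$ as a Brownian motion at time $1$. The conditional probability of $\{\zeta\in A^3\}$ is a continuous martingale ending at $0$ or $1$. Stop when it first reaches $1-b$. By optional stopping, this happens before time $1$ with probability $\gamma(A)^3/(1-b)$.

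Condition on the path up to this time, so that $\zeta$ is again an isotropic Gaussian. The union of the events $F_j=\{\zeta_j\notin A\}$ now has probability $b$. Let $b_l$ be the conditional probability of $F'_l=\{\zeta'_l\notin A'\}$. Let $\rho$ be that of the error event in the statement.

Gaussian hypercontractivity [14] states that events determined by two $t$-correlated Gaussian vectors satisfy $\Pr(F\cap F')\le(\Pr F\Pr F')^{1/(1+|t|)}$. Since $|R_{lj}|\le2/3$,

$$b_l\le\rho+\sum_j\Pr(F_j\cap F'_l)\le\rho+3(bb_l)^{3/5}.$$

So either $b_l\le2\rho$ or $b_l\le6^{5/2}b^{3/2}\le b/6$. The conditional probability of $\{\zeta'\in(A')^3\}$ is therefore at least $1-b/2-6\rho$. Take expectations, and use $(1-b/2)/(1-b)\ge1+b/2$. ∎

### A.5 The common displacement

**Proposition 8.** *For every $\eta>0$, with probability at least $1-C(\eta+\delta)^c$, the pair $(x,z)$ is typical and $f(z)\cdot\bar u(x)\ge\eta d$.*

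*Proof.* Put $\theta=\delta^{1/4}$. By Lemma 5 and Cauchy–Schwarz, $E[|u|;\text{ atypical}]\le C\sqrt{\delta d}$. By Markov's inequality, all $x$ outside a set of probability $C\theta$ have two properties. First, $E[|u|;\text{ atypical}\,|\,x]\le\theta\sqrt d$. Second, the exceptional events of Lemma 6 for $a=(1,0)$ and $a=\frac13(-1,2,2)$ have conditional probability at most $\theta$.

Fix such an $x$. Reparameterize $z=\mu(x)+\Sigma(x)^{1/2}\zeta_1$, and define

$$U(\zeta_1)=d^{-1/2}\,u\,\mathbf 1\{(x,z)\text{ is typical}\}.$$

Then $|U|\le C$ and $|EU-\bar u/\sqrt d|\le\theta$. Write $U_j=U(\zeta_j)$, $U'_j=U(\zeta'_j)$, $S=\sum U_j$ and $S'=\sum U'_j$. By symmetry, except with probability $C\theta$, we have for all $j$

$$U'_j\cdot S\ge|U'_j|^2-C\delta,\qquad U_j\cdot S'\ge|U_j|^2-C\delta,\qquad U_1\cdot U_2\ge-C\delta. \tag{6}$$

*Step 1: the mean of $U$ is large.* Let $w_n$ be the squared $L^2$ norm of the degree-$n$ Hermite component of $U$. Taking expectations in the first inequality of (6) gives

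$$\sum_n\big(2(2/3)^n+(-1/3)^n\big)w_n\ge\sum_nw_n-C\theta.$$

The multipliers are $3,1,1$ for $n=0,1,2$, and at most $5/9$ afterward. Hence $\sum_{n\ge3}w_n\le\frac92w_0+C\theta$. The sum $U^\circ$ of the components of degrees one and two therefore satisfies $E|U-U^\circ|^2\le6w_0+C\theta$.

Pick a uniformly random coordinate of $\sqrt d\,U$. By (T4) and convexity, its law is within $\alpha+C\sqrt\theta$ of $\mathcal U$, and its second moment is at least $v+c_0-C\theta$. The same coordinate of $\sqrt d\,U^\circ$ follows a mixture of quadratic laws. If $w_0$ were small, this would contradict Lemma 4. So $w_0=|EU|^2\ge c_1$, a positive constant.

*Step 2: most samples have a component in the leading eigenspaces.* Let $\theta^{1/4}\le\tau\le c_1/2$ and $\Gamma=E[UU^\top]$. Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalues above $\tau$. Put $\phi=|\Pi U|^2$, and use $\perp$ for the complementary projection.

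We have $E(U_1^\perp\cdot U_2^\perp)^2\le\tau\operatorname{tr}\Gamma\le C\tau$. So, except with probability $C\tau^{1/3}$, both (6) and

$$2S^\perp\cdot S'^\perp\le|S^\perp|^2+|S'^\perp|^2\le\sum_j\big(|U_j^\perp|^2+|U_j'^\perp|^2\big)+C\tau^{1/3}$$

hold. Put $\Phi=\sum\phi(\zeta_j)$ and $\Phi'=\sum\phi(\zeta'_j)$. Sum the first two inequalities of (6) over $j$, and subtract the last display. This gives

$$\Phi+\Phi'\le2\,\Pi S\cdot\Pi S'+C\tau^{1/3}\le6\sqrt{\Phi\Phi'}+C\tau^{1/3},$$

and hence $\Phi'\le34\Phi+C\tau^{1/3}$.

Let $A_n=\{\phi\le C_3^n\tau^{1/3}\}$, with $C_3$ a large constant. We have shown that $\Pr(\zeta\in A_n^3,\ \zeta'\notin A_{n+1}^3)\le C\tau^{1/3}$.

Also $|EU^\perp|^2\le\tau$, so $E\phi\ge|\Pi EU|^2\ge c_1/2$. Since $\phi\le C$, we have $\gamma(\phi\le c_1/4)\le1-b$ for a constant $b\in(0,6^{-7}]$. Lemma 7 now yields

$$\gamma(A_{n+1})^3\ge(1+b/2)\gamma(A_n)^3-C\tau^{1/3}\qquad\text{for }0\le n\le c\log(1/\tau)-C.$$

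Iterating, and using $\gamma(A_n)\le1$, gives $\gamma(\phi\le\tau^{1/3})\le C\tau^c$.

*Step 3: from eigenspaces to the mean.* Let $T=U_1\cdot U_2$, with negative part $T_-$. Since $|T|\le C$, we have $T\ge T^2/C-2T_-$. By (6), $ET_-\le C\theta$. Averaging over $\zeta_2$,

$$U_1\cdot EU\ge U_1^\top\Gamma U_1/C-2E[T_-|\zeta_1]\ge\tau\phi(\zeta_1)/C-2E[T_-|\zeta_1].$$

The last conditional expectation exceeds $\sqrt\theta$ with probability at most $C\sqrt\theta$. Also, (T3) gives $f\cdot\bar u/d=U_1\cdot EU+O(\theta)$ for typical pairs. Since $\tau^{4/3}\ge\theta^{1/3}$, we conclude that $f\cdot\bar u\ge c\tau^{4/3}d$, except with probability $C\tau^c$.

This proves the claim for $\eta$ between $c\theta^{1/3}$ and a small constant. Smaller $\eta$ follow by monotonicity, and larger $\eta$ by increasing $C$. ∎

## Appendix B. Proof of Theorem 1

We keep the notation of Appendix A. Both parts shift $x$ in a direction in which the likelihood ratio grows, an idea also used in the anti-concentration theorem of Eldan and Lee [15]. Write $\hat f=f/|f|$.

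### B.1 Part (a)

Put $t_*=\sqrt{2\log(e/\varepsilon)}$ and $L=\log(\sqrt d/(\varepsilon t_*))$. We must show that $\mathcal E\ge L-C$, so assume $\mathcal E\le L$. We have $L\le d^c+\log d$, where $c$ is the exponent in the theorem. For small $c$ this gives $\delta\le d^{-1/5}$.

Give each pair two labels. Its *level* is

$$m=\max\{0,\lceil G(x)+L\rceil\}.$$

Its *slope index* $j$ is the least nonnegative integer with $f\cdot\bar u\ge2^{-j}d$ and $2^j\le d^{1/20}$. We set $j=\infty$ if there is no such integer or the pair is atypical. Since $\mathcal E=-EG\ge L-Em$, it suffices to prove $Em\le C$.

By Proposition 8, the finite values of $j$ have an exponential tail, and $\Pr(j=\infty)$ is at most a constant times a fixed negative power of $d$. Write $\operatorname{Ent}$ for Shannon entropy. Decreasing the theorem's exponent $c$ if necessary,

$$E[j;\ j<\infty]+\operatorname{Ent}(j)+L\Pr(j=\infty)\le C. \tag{7}$$

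Let $S_{m,j}$ be the set of pairs with the given labels. We claim that, for $m\ge1$ and $j<\infty$,

$$\mathbf P(S_{m,j})\le C2^je^{-L}. \tag{8}$$

Fix $z$ and the component $\xi_\perp$ of $\xi$ orthogonal to $f$. Under $\mathbf P$, the datapoint is $x_t=f+\xi_\perp+t\hat f$, with $t$ standard normal. Let $I=\{t:(x_t,z)\in S_{m,j}\}$.

If $t\in I$, then $|t|\le\delta\sqrt d$ and $\hat f\cdot\bar u(x_t)\ge\kappa$, where $\kappa=2^{-j}\sqrt d/C_0$. Since $\delta\le d^{-1/5}$ and $2^{-j}\ge d^{-1/20}$, inequality (4) gives

$$\hat G(x_{t+\tau})\ge G(x_t)+\kappa\tau/2\qquad(0\le\tau\le2\delta\sqrt d). \tag{9}$$

If $t+\tau$ also lies in $I$, the left side is at most $G(x_{t+\tau})+1\le G(x_t)+2$. So $I$ has diameter at most $4/\kappa$. If $I$ is nonempty, fix $t_0\in I$. There are two cases.

* Suppose $|t_0|\ge t_*+1$. The normal density on $I$ is at most $\varepsilon$, so $I$ has mass at most $4\varepsilon/\kappa$.
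* Suppose $|t_0|<t_*+1$. For $\tau\in[1/t_*,2/t_*]$, inequality (9) gives $\log H(x_{t_0+\tau})\ge-L+\kappa/(2t_*)\ge d^{1/3}$. All these points are spurious. The normal density varies by a bounded factor within distance $2/t_*$ of $t_0$, a range that contains $I$. So the mass of $I$ is at most $Ct_*/\kappa$ times the mass of the spurious points on this line.

Integrating over $\xi_\perp$ and $z$ gives $\mathbf P(S_{m,j})\le Ct_*\varepsilon/\kappa$, which is (8).

Now let $p_m$ be the probability of level $m\ge1$, and let $\mathbf Q_m$ be $\mathbf Q$ conditioned on that level. The level depends only on $x$, so

$$\mathcal D[\mathbf Q_m\|\mathbf P]=-E[G|m]+\log(1/p_m)\le L+1-m+\log(1/p_m).$$

On the other hand, the log-sum inequality and (8) give

$$\mathcal D[\mathbf Q_m\|\mathbf P]\ge L-C-\operatorname{Ent}(j|m)-E[j;\ j<\infty\,|\,m]-L\Pr(j=\infty|m).$$

Compare these bounds, multiply by $p_m$, and sum over $m\ge1$. By (7), $Em\le\operatorname{Ent}(m)+C$. The mean $Em$ is finite because $G\le\log H$. Comparison with a geometric distribution gives $\operatorname{Ent}(m)\le\frac12Em+C$. Hence $Em\le C$. ∎

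### B.2 Part (b)

If $\delta>\delta_0$, then $\mathcal E\ge cd-1$ and we are done. Otherwise, take $\eta$ and $\delta_0$ small enough that the event in Proposition 8 has probability at least $3/4$. Intersect it with the events

$$\ell\le16K,\qquad G(x)\ge-16K,\qquad|\hat f\cdot\xi|\le C\sqrt K.$$

By $E\ell_+\le K$ and (5), each of these fails with probability at most $1/16$. The resulting set $F$ has $\mathbf Q(F)\ge1/2$, so $\mathbf P(F)\ge e^{-16K}/2$.

Shift each pair in $F$ by $x\mapsto x+\sqrt K\hat f$. Its $\mathbf P$-density changes by a factor of at least $e^{-CK}$. By (4) and $K=\delta^2\sqrt{Kd}$, the shifted point satisfies

$$\log H\ge c\sqrt{Kd}-CK\ge d^{1/3}$$

when $\delta_0$ is small. It is therefore spurious. We conclude that $\varepsilon\ge e^{-CK}$. ∎

## Appendix C. Proof of Theorem 2

Again take $\sigma=1$. Let $Y'$ be $Y$ plus independent $\mathcal N(0,(s^2-1)I)$ noise, so that $P_{gt}$ is the law of $Y'$ plus standard Gaussian noise. Write $h$ for differential entropy. Then

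$$\mathcal E=-h(X)+E\,\mathcal D[Q(z|X)\|\pi]+\tfrac12E|X-f(z)|^2+\tfrac d2\log2\pi, \tag{10}$$

where the last $\pi$ is the number. Every distribution on $\mathbb R^d$ is a measurable image of any atomless distribution on $\mathbb R$. Choose $f$ so that $f(z)$ has the law of $Y'$, and use the prior as the encoder. Then $P=P_{gt}$, and (10) gives $\mathcal E\le Cd$.

For the main claim, we cut part of the latent line into cells, as in [16]. We choose their contents with the Poisson functional representation [17], following the variance-sensitive analysis in [10, 11]. Each cell decodes to a long line segment. This lets a Gaussian encoder stay inside its cell without wasting the cell's prior mass.

**Random segments.** Put $r=d^{1/4}$. Take independent $t\sim\mathrm{Unif}[-r,r]$, $V\sim\mathcal N(0,I/d)$ and $\zeta\sim\mathcal N(0,I)$, also independent of $Y'$, and set

$$X=Y'+tV+\sqrt{1-t^2/d}\;\zeta,\qquad S=(Y',V).$$

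Given $(Y',t)$, the difference $X-Y'$ is standard Gaussian, so $X\sim P_{gt}$. Let $\hat t$ be $V\cdot(X-Y')$, clipped to $[-r,r]$. Since $|\hat t-t|\le r\big||V|^2-1\big|+|V\cdot\zeta|$,

$$E(\hat t-t)^2\le C,\qquad E|X-Y'-\hat tV|^2\le d-Et^2+C. \tag{11}$$

The first bound gives $I(X;t|S)\ge\log r-C$. Using $t^4\le d$, we obtain

$$I(X;S)=h(X)-h(X|S,t)-I(X;t|S)\le h(X)-\tfrac d2\log(2\pi e)+\tfrac12Et^2-\log r+C. \tag{12}$$

Next, decompose the information density as

$$i(X;S)=\log\frac{p(X|S)}{p(X)}=\log p(X|S,t)-\log\frac{p(X|S,t)}{p(X|S)}-\log p(X).$$

We bound the fluctuations of the three terms in $L^1$.

* The first is within $C\sqrt d$ of a constant, by its explicit Gaussian form.
* The second has norm at most $I(X;t|S)+2\le h(X|Y')-h(X|S,t)+2\le C\sqrt d$.
* The third is within $\sqrt d$ of its conditional mean given $Y'$. This follows from the Gaussian Poincaré inequality and $E|\nabla\log p(X)|^2\le d$.

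So $E|i(X;S)-b(S)|\le C\sqrt d$ for some function $b$.

**Choosing the cells.** Let $S_n=(Y_n',V_n)$ be independent copies of $S$, and let $\tau_n$ be the arrival times of a unit-rate Poisson process. Take all of these independent of $X$. Assign $X$ the index $N$ that minimizes $\tau_ne^{-i(X;S_n)}$. By the Poisson mapping theorem, $(X,S_N)$ has the law of $(X,S)$, and the minimum is a standard exponential independent of this pair.

Let $g(y)=e^{-|y|/\sqrt d}/(2\sqrt d)$. The numbers $g(\log\tau_n-b(S_n))/\tau_n$ have expected sum $\int g=1$. Normalize them to weights $w_n$ that sum to one. By Jensen's inequality, normalizing does not increase the expected code length, so

$$E\log(1/w_N)\le I(X;S)+\tfrac12\log d+C. \tag{13}$$

**The VAE.** Divide $[0,\varepsilon]$ into intervals of lengths $\varepsilon w_n$. Give the $n$th interval an affine coordinate $t'\in[-2r,2r]$, and let $f=Y'_n+t'V_n$ there. Outside $[0,\varepsilon]$, let $f$ push the conditional prior to the law of $Y'$. Finally, project all values of $f$ onto the ball of radius $d$. For $\varepsilon\ge e^{-d}$ and large $d$,

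$$\mathrm{TV}(P,P_{gt})\le0.4\,\varepsilon+\Pr(|Y'|>d)\le\varepsilon/2.$$

In the coordinate of interval $N$, let the encoder have mean $\hat t(X,S_N)$ and variance one. As a distribution on $z$, it has mean in $[0,1]$ and standard deviation $\varepsilon w_N/(4r)$. Therefore

$$\mathcal D[Q(z|X)\|\mathcal N(0,1)]\le\log\frac{4r}{\varepsilon w_N}+1.$$

The encoder leaves its interval with probability at most $2e^{-r^2/2}$. When $|X|\le d$, leaving costs at most $4d^2$ in squared error, and the projection can only help. The event $|X|>d$ contributes at most $4E[|X|^2;\ |X|>d]\le C$. By (11) and $E|V|^2=1$,

$$E|X-f(z)|^2\le d-Et^2+C.$$

Substitute the last two bounds, with (12) and (13), into (10). The terms in $h(X)$, $Et^2$ and $\log r$ cancel, as do those linear in $d$. What remains is $\mathcal E\le\log(\sqrt d/\varepsilon)+C$, on average over the random cells. Some choice of cells is at least this good. ∎
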